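# Monotone Maps With the Restricted Isometry Property and an Optimal Order of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chandar showed that a $0,1$-matrix with $n$ columns needs $\Omega(\min\{k^2,n\})$ rows to satisfy the Restricted Isometry Property (RIP) of order $k$ with constant distortion. The same holds for all nonnegative matrices, which are the linear maps that preserve the coordinatewise order. We show that the bound fails once linearity is dropped. For all $k\le n$ and $0<\delta\le1$, we construct an order-preserving map from $\mathbb R^n$ to $\mathbb R^m$, with $m=O(\delta^{-10}k\log(en/k))$, that preserves the Euclidean distances between all $k$-sparse vectors up to a factor $1+\delta$. For fixed $\delta$, this is optimal up to a constant factor, even among arbitrary maps. We also give an explicit version with $k^{1+\alpha}\,\mathrm{polylog}(n)$ outputs for fixed $\alpha,\delta>0$, and an algorithm that recovers $k$-sparse vectors from noisy outputs. In the other direction, Chandar's bound extends to order-preserving maps on $\mathbb R^n$ that are convex, concave, or differentiable at the origin.

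## 1 Introduction

In compressive sensing, a signal $x\in\mathbb R^n$ is known to be $k$-sparse, meaning that at most $k$ of its entries are nonzero, and it is to be recovered from $m\ll n$ measurements. If the measurements nearly preserve the distances between sparse signals, then small errors in the measurements cause only small errors in the recovered signal. This requirement is the *restricted isometry property* (RIP) of [CT05]. We state it in a form that also makes sense for nonlinear measurements. Throughout, $\|\cdot\|$ is the L2 norm and $1\le k\le n$.

**Definition 1.** *A map $f:\mathbb R^n\to\mathbb R^m$ satisfies $(k,D)$-RIP if, for some $c>0$ and all $k$-sparse $x,y\in\mathbb R^n$,*

$$c\|f(x)-f(y)\|\le\|x-y\|\le cD\|f(x)-f(y)\|.$$

*The map is monotone if $x\le y$ implies $f(x)\le f(y)$, where vectors are compared coordinate by coordinate.*

For a matrix, the first condition is the RIP of order $2k$ as defined in [Cha08], and the second says that the entries are nonnegative.

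Random matrices with entries of both signs achieve constant $D$ with $O(k\log(en/k))$ rows. Chandar [Cha08] proved that $0,1$-matrices need at least $\min\{k^2/D^4,\,n/D^2\}$ rows, and he later extended the quadratic bound to nonnegative matrices [Cha10]. Allen-Zhu, Gelashvili, Micali and Shavit [AGMS14] sharpened the bound for distortion close to 1. Their motivation came from neuroscience, and they read the failure of nonnegative matrices as evidence that efficient compression requires inhibition. The obstruction depends on the norm: in L1, the adjacency matrices of expanders satisfy the RIP with $O(k\log(en/k))$ rows [BGIKS08].

These lower bounds assume both that the measurements are linear and that raising an input never lowers a measurement. We ask whether the second assumption alone forces a quadratic number of measurements. The closest earlier work that we know is by Silwal, Woodruff and Zhang [SWZ25]. By taking maxima over random groups of coordinates, which is a monotone operation, they embed a finite set $X$ of nonnegative $k$-sparse vectors into roughly $k\log|X|$ dimensions. When $X$ consists of all $0,1$-vectors of weight $k$, this is again roughly $k^2\log(n/k)$. We know of no earlier monotone map that beats Chandar's bound on all sparse vectors.

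We show that, for any fixed $D>1$, monotonicity costs only a constant factor: $O(k\log(en/k))$ monotone measurements suffice, for signals of arbitrary signs. The map is built deterministically from the $0,1$-matrix of an expander, so known expanders give explicit maps with $k^{1+\alpha}\,\mathrm{polylog}(n)$ measurements for fixed $\alpha>0$. We then give a recovery algorithm. Finally, we show that a monotone map that beats Chandar's bound by more than a constant factor cannot be convex, concave, or differentiable at the origin.

The idea is as follows. A sparse $0,1$-matrix fails Chandar's test because many nonzero entries of $x$ can add up in one row. We therefore let each row add only a bounded number of its largest entries. This creates a new problem, since a coordinate can be crowded out of all its rows by larger ones. To prevent this, we add an offset to every crowded coordinate, including those where $x$ is zero. The main work is to make the offset monotone, sparse, and Lipschitz with a small constant, even though a single row can crowd a great many coordinates at once.

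Protecting the endangered vertices of an expander in advance is an idea from nonblocking networks [FFP88]. Our offset is built with standard tools: parametric submodular minimization [Top78, Fuj80] and the Lovász extension [Lov83].

## 2 Monotone Maps Can Satisfy the RIP With Few Measurements

We begin with some notation. Let $A$ be an $m\times n$ $0,1$-matrix. Let $N(i)$ be the set of rows that have a 1 in column $i$, let $N(U)=\bigcup_{i\in U}N(i)$, and let $C(r)$ be the set of columns that have a 1 in row $r$. We call $A$ *$(K,\varepsilon)$-expanding* if all columns contain the same number $d\ge1$ of 1's and

$$|N(U)|\ge(1-\varepsilon)d|U|\qquad\text{whenever }|U|\le K.$$

We write $x=x^+-x^-$ for the decomposition of a vector into its positive and negative parts.

Our main theorem converts an expanding matrix into a monotone map with the same number of measurements.

**Theorem 1.** *Let $q\ge100$ be an integer, and let $A$ be an $m\times n$ $(7k,q^{-5})$-expanding matrix. Then there is a monotone map $f:\mathbb R^n\to\mathbb R^m$ such that, for all $k$-sparse $x,y$,*

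$$\Big(1-\frac{15}{q}\Big)\|x-y\|\le\|f(x)-f(y)\|\le\Big(1+\frac6q\Big)\|x-y\|.$$

*Given $A$ and any $x\in\mathbb R^n$, the vector $f(x)$ can be computed to within $2^{-t}\|x\|$ using $\mathrm{poly}(m,n,t)$ arithmetic operations.*

**Corollary 1.** *Let $n\ge2$ and $0<\delta\le1$. There is a monotone map that satisfies $(k,1+\delta)$-RIP with*

$$m=O\big(\delta^{-10}\,k\log(en/k)\big).$$

*For each fixed $\alpha>0$, there is an explicit such map with $m=O\big(k^{1+\alpha}(\delta^{-5}\log^2n)^{2+2/\alpha}\big)$.*

The proof uses four lemmas. Fix $A$ and $q$ as in Theorem 1, and put

$$\varepsilon=q^{-5},\qquad W=q^3 .$$

The first lemma is a well-known consequence of expansion.

**Lemma 1.** *If $|U|\le7k$, then $N(U)$ can be partitioned into sets $O_i\subseteq N(i)$, $i\in U$, with $|O_i|\ge(1-2\varepsilon)d$.*

*Proof.* Suppose $U$ is nonempty. At least $2|N(U)|-d|U|\ge(1-2\varepsilon)d|U|$ rows have exactly one 1 in the columns of $U$. So for some $i\in U$, the set $O_i=N(i)\setminus N(U\setminus\{i\})$ has at least $(1-2\varepsilon)d$ elements. Remove $i$ from $U$ and use induction. □

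The next lemma is the heart of the construction. Think of $R$ as a set of crowded rows. We flag every column that has many of its rows in $R$. By allowing fractional flags, we can arrange that one more crowded row adds very little to the total, however many columns meet that row. Call a set $R$ of rows *small* if $|R|\le dk/q$.

**Lemma 2.** *One can assign a vector $\theta(R)\in[0,1]^n$ to each small set $R$ so that the following hold.*

*(a) If $R\subseteq R'$, then $\theta(R)\le\theta(R')$.*

*(b) If $|N(i)\cap R|\ge2d/q$, then $\theta_i(R)=1$.*

*(c) $\theta(R)$ has at most $3q|R|/d$ nonzero entries.*

*(d) If $R'=R\cup\{r\}$ is small, then $\sum_i\big(\theta_i(R')-\theta_i(R)\big)\le q/d$.*

*Proof.* We first choose a set of candidate columns. Start with $B=\emptyset$. As long as some column $i\notin B$ has at least $d/(2q)$ of its rows in $R\cup N(B)$, add it to $B$. Call the final set $B(R)$. By induction, every added column belongs to every set that satisfies the stopping condition. Thus $B(R)$ is the smallest such set, and $R\subseteq R'$ implies $B(R)\subseteq B(R')$.

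Each step adds at most $(1-\frac1{2q})d$ rows to $R\cup N(B)$. After $t\le7k$ steps, expansion therefore gives

$$(1-\varepsilon)dt\le|R|+\Big(1-\frac1{2q}\Big)dt .$$

Since $\varepsilon\le1/(6q)$, this implies $t\le3q|R|/d\le3k$. So the process never reaches $7k$ steps, and

$$|B(R)|\le 3q|R|/d\le3k. \tag{1}$$

Next, let $\lambda_0=(1-2/q)d$ and $\lambda_1=(1-1/q)d$. For $\lambda\in[\lambda_0,\lambda_1]$, define

$$g_{R,\lambda}(U)=|R\cup N(U)|-\lambda|U|,\qquad \Phi(R,\lambda)=\min_{U\subseteq B(R)}g_{R,\lambda}(U).$$

Suppose $R\subseteq R'$. For sets $U,U'$ of columns, put $X=R\cup N(U)$ and $X'=R'\cup N(U')$. Then $R\cup N(U\cap U')\subseteq X\cap X'$ and $R'\cup N(U\cup U')=X\cup X'$, so

$$g_{R,\lambda}(U\cap U')+g_{R',\lambda}(U\cup U')\le g_{R,\lambda}(U)+g_{R',\lambda}(U').$$

It follows that if $U$ attains $\Phi(R,\lambda)$ and $U'$ attains $\Phi(R',\lambda)$, then $U\cup U'$ also attains $\Phi(R',\lambda)$. The case $R=R'$ shows that there is a minimizer $U(R,\lambda)$ containing all the others. The general case then gives $U(R,\lambda)\subseteq U(R',\lambda)$. We define $\theta$ by averaging over $\lambda$:

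$$\theta_i(R)=\frac qd\int_{\lambda_0}^{\lambda_1}\mathbf 1[\,i\in U(R,\lambda)\,]\,d\lambda .$$

We have just proved (a), and (c) follows from (1).

A column $i$ as in (b) belongs to $B(R)$. Adding it to any set $U$ increases $|R\cup N(U)|$ by at most $\lambda_0\le\lambda$, and so does not increase $g_{R,\lambda}$. Hence $i\in U(R,\lambda)$ for every $\lambda$, which proves (b).

For (d), note that $\Phi(R,\cdot)$ is a minimum of finitely many affine functions, and its slope is $-|U(R,\lambda)|$ at all but finitely many points. Therefore

$$\sum_i\theta_i(R)=\frac qd\big(\Phi(R,\lambda_0)-\Phi(R,\lambda_1)\big).$$

So it is enough to show that, for every $\lambda\in[\lambda_0,\lambda_1]$,

$$\Phi(R,\lambda)\le\Phi(R',\lambda)\le\Phi(R,\lambda)+1. \tag{2}$$

The second inequality follows by evaluating $g_{R',\lambda}$ at $U(R,\lambda)$. For the first, let $U'=U(R',\lambda)$, and split it into $U=U'\cap B(R)$ and $V=U'\setminus B(R)$. By (1), $|V|\le3k$, so $V$ expands. Also, each column of $V$ has fewer than $d/(2q)$ rows in $R\cup N(B(R))$. Hence

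$$|R'\cup N(U')|\ge|R\cup N(U)|+\Big(1-\varepsilon-\frac1{2q}\Big)d|V|\ge|R\cup N(U)|+\lambda|V|.$$

This says that $g_{R',\lambda}(U')\ge g_{R,\lambda}(U)\ge\Phi(R,\lambda)$, which proves (2). □

We now use the flags to build the offset. For $z\ge0$ and a row $r$, let $z_{r,1}\ge z_{r,2}\ge\cdots$ be the entries $z_i$, $i\in C(r)$, in decreasing order, followed by zeros. Define

$$S_r(z)=\sum_{j=1}^{2W}z_{r,j},\qquad \mu_r(z)=\frac1W\sum_{j=W+1}^{2W}z_{r,j}.$$

Both are monotone in $z$. The first is the output of row $r$, and the second measures how crowded that row is. For $i\in C(r)$, say that row $r$ *sees* $i$ in $z$ if $z_i\ge z_{r,2W}$. In that case, $S_r(z)$ equals $z_i$ plus the sum of the $2W-1$ largest other entries of the row.

**Lemma 3.** *One can assign a vector $b(x)\ge0$ to each $k$-sparse $x\ge0$ so that the following hold.*

*(a) $b$ is monotone, and $b(x)$ is $k$-sparse.*

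*(b) $\|b(x)-b(y)\|\le\frac2q\|x-y\|$.*

*(c) For every column $i$, all but at most $2d/q$ rows of $N(i)$ see $i$ in $x+b(x)$.*

*Proof.* For a nonnegative vector $\mu\in\mathbb R^m$ with small support, define

$$\Theta(\mu)=\int_0^\infty\theta(\{r:\mu_r>s\})\,ds .$$

This is the Lovász extension of $\theta$, and it is monotone by Lemma 2(a). We need two more of its properties.

First, for every column $i$,

$$|\{r\in N(i):\mu_r>\Theta_i(\mu)\}|<2d/q. \tag{3}$$

Otherwise, let $s_0>\Theta_i(\mu)$ be the least value of $\mu_r$ on this set of rows. By Lemma 2(b), the $i$th coordinate of the integrand is 1 for all $s<s_0$. Then $\Theta_i(\mu)\ge s_0$, a contradiction.

Second, if $\mu$ and $\mu'$ are supported on a common small set $R$, then

$$\|\Theta(\mu)-\Theta(\mu')\|\le\sqrt{q/d}\,\|\mu-\mu'\|. \tag{4}$$

To see this, order $R$ as $r_1,\dots,r_\ell$ and put $R_j=\{r_1,\dots,r_j\}$. Note that $\theta(\emptyset)=0$. On the cone $\mu_{r_1}\ge\dots\ge\mu_{r_\ell}\ge0$, we have

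$$\Theta(\mu)=\sum_{j=1}^\ell\mu_{r_j}\big(\theta(R_j)-\theta(R_{j-1})\big).$$

The matrix of this linear map is nonnegative. Its row sums are the numbers $\theta_i(R)\le1$, and its column sums are at most $q/d$ by Lemma 2(d). By the Cauchy-Schwarz inequality, its operator norm is at most $\sqrt{q/d}$. The segment from $\mu$ to $\mu'$ splits into finitely many pieces, each lying in one such cone, and (4) follows.

Now let $z\ge0$ be $2k$-sparse. A row with $\mu_r(z)>0$ contains more than $W$ nonzero entries of $z$, so there are at most $2kd/q^3$ such rows. In particular, the union of the supports of two vectors of the form $\mu(z)$ is small. Put $h(z)=\Theta(\mu(z))$. The map $h$ is monotone, and by Lemma 2(a) and (c), $h(z)$ has at most $6k/q^2\le k$ nonzero entries.

Sorting two vectors does not increase the distance between them. So for $2k$-sparse $z,z'\ge0$,

$$\|\mu(z)-\mu(z')\|^2\le\frac1W\sum_r\sum_{i\in C(r)}(z_i-z_i')^2=\frac d{q^3}\|z-z'\|^2 .$$

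Together with (4), this gives

$$\|h(z)-h(z')\|\le\frac1q\|z-z'\|. \tag{5}$$

Raising some coordinates may crowd others, so we take $b(x)$ to be a fixed point. Define

$$b^0=0,\qquad b^{t+1}=h(x+b^t). \tag{6}$$

By induction, each $b^t$ is $k$-sparse and is a monotone function of $x$. By (5) and $h(0)=0$, we have $\|b^{t+1}-b^t\|\le q^{-t-1}\|x\|$. So the sequence has a limit $b(x)$. The limit satisfies (a), and $b(x)=h(x+b(x))$. Applying (5) once more gives

$$\|b(x)-b(y)\|\le\frac1q\big(\|x-y\|+\|b(x)-b(y)\|\big),$$

which implies (b).

Finally, let $z=x+b(x)$. By (3), all but at most $2d/q$ rows $r\in N(i)$ satisfy

$$z_i\ge h_i(z)\ge\mu_r(z)\ge z_{r,2W}.$$

This is (c). □

We can now define the map. For $k$-sparse $x\ge0$, let $Z(x)=x+b(x)$. By Lemma 3, $Z$ is monotone and 2-Lipschitz on these vectors. For an arbitrary $x\ge0$, let $\tau$ be the $(k+1)$st largest entry of $x$ (with $\tau=0$ if $k=n$), and set

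$$Z(x)=Z\big((x-\tau\mathbf 1)^+\big)+2\sqrt k\,\tau\mathbf 1,$$

where $\mathbf 1$ is the all-ones vector. This agrees with the previous definition on $k$-sparse vectors. It is also monotone. Indeed, suppose $0\le x\le y$, with corresponding values $\tau\le\tau'$. The $k$-sparse vectors $(x-\tau\mathbf 1)^+$ and $(x-\tau'\mathbf 1)^+$ are at distance at most $\sqrt k(\tau'-\tau)$, so

$$Z\big((y-\tau'\mathbf 1)^+\big)\ge Z\big((x-\tau'\mathbf 1)^+\big)\ge Z\big((x-\tau\mathbf 1)^+\big)-2\sqrt k(\tau'-\tau)\mathbf 1 .$$

For $x\in\mathbb R^n$, define

$$f_r(x)=\frac{S_r(Z(x^+))-S_r(Z(x^-))}{\sqrt d}. \tag{7}$$

The last lemma shows that, between any two sparse vectors, $f$ acts almost like a matrix whose columns have disjoint supports. That matrix depends on the two vectors, which is why Chandar's argument does not apply.

**Lemma 4.** *Let $x,y$ be $k$-sparse, let $v=x-y$, and let $T$ be any set of at most $k$ columns. There is a set $U$ containing $T$ and the supports of $x$ and $y$, there are disjoint sets $O_i\subseteq N(i)$ for $i\in U$, and there is a decomposition*

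$$f(x)-f(y)=w+\eta,\qquad\|\eta\|\le\frac6q\|v\|,$$

*with the following properties. The vector $w$ vanishes outside the sets $O_i$. For $r\in O_i$, we have $w_r=a_rv_i/\sqrt d$ with $0\le a_r\le1$. In each $O_i$, at least $(1-9/q)d$ rows have $a_r=1$.*

*Proof.* Let $U$ be the union of $T$ and the supports of $x$, $y$, $b(x^\pm)$ and $b(y^\pm)$. Then $|U|\le7k$, and we take the sets $O_i$ from Lemma 1. Both $f(x)$ and $f(y)$ vanish outside $N(U)$.

Write $v=v'+v''$, where $v'=x^+-y^+$ and $v''=y^--x^-$. We have $v_i'v_i''\ge0$ for every $i$, and hence

$$\|v'\|+\|v''\|\le\sqrt2\,\|v\|. \tag{8}$$

Consider the positive parts first. Let $z=Z(x^+)$, $\tilde z=Z(y^+)$ and $u=z-\tilde z$. By Lemma 3(b), $u=v'+\beta$ with $\|\beta\|\le\frac2q\|v'\|$. We claim that for $r\in O_i$,

$$S_r(z)-S_r(\tilde z)=a_r'u_i+\xi_r,\qquad 0\le a_r'\le1,\qquad \xi_r^2\le2W\sum_{j\in C(r)\setminus\{i\}}u_j^2, \tag{9}$$

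and that we may take $a_r'=1$ if $r$ sees $i$ in both $z$ and $\tilde z$.

The sum of the $s$ largest entries of a nonnegative vector is a maximum of linear functions of norm at most $\sqrt s$, so it is $\sqrt s$-Lipschitz. If $r$ sees $i$ in both vectors, we get (9) with $a_r'=1$ by applying this to the $2W-1$ largest entries other than the $i$th. Otherwise, pass from $\tilde z$ to $z$ in two steps. Changing all coordinates except the $i$th contributes $\xi_r$. Changing the $i$th contributes $a_r'u_i$, because $S_r$ is nondecreasing and 1-Lipschitz in each coordinate. This proves the claim.

The vector $u$ is supported on $U$, and each $j\in U$ has at most $2\varepsilon d$ rows outside $O_j$. Summing (9) over the rows gives

$$\|\xi\|^2\le4W\varepsilon d\,\|u\|^2=\frac{4d}{q^2}\|u\|^2 .$$

The vector with entries $a_r'\beta_i$, for $r\in O_i$, has norm at most $\sqrt d\,\|\beta\|$. So $S(z)-S(\tilde z)$ differs from the vector with entries $a_r'v_i'$ by an error of norm at most

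$$\sqrt d\,\Big(\frac2q+\frac2q\Big(1+\frac2q\Big)\Big)\|v'\|\le\frac{4.04\sqrt d}{q}\|v'\|.$$

The same argument applies to $S(Z(y^-))-S(Z(x^-))$, with $v''$ in place of $v'$ and with coefficients $a_r''\in[0,1]$. Since $v_i'v_i''\ge0$, we can write $a_r'v_i'+a_r''v_i''=a_rv_i$ with $a_r\in[0,1]$. By (8), the total error after division by $\sqrt d$ is at most $4.04\sqrt2\,\|v\|/q\le6\|v\|/q$.

We may take $a_r=1$ whenever $r$ sees $i$ in all four vectors $Z(x^\pm)$, $Z(y^\pm)$. By Lemmas 1 and 3(c), this holds for at least $(1-2\varepsilon-8/q)d\ge(1-9/q)d$ rows of $O_i$. □

Theorem 1 and its corollary now follow quickly.

*Proof of Theorem 1.* If $x\le y$, then $x^+\le y^+$ and $x^-\ge y^-$. Since $S$ and $Z$ are monotone, the map (7) is monotone. The vector $w$ of Lemma 4 satisfies

$$(1-9/q)\|v\|^2\le\|w\|^2\le\|v\|^2,$$

so the triangle inequality gives the stated bounds on $\|f(x)-f(y)\|$.

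It remains to compute $f$. The set $B(R)$ is found greedily. To find $U(R,\lambda)$, join a source to each column of $B(R)$ with capacity $\lambda$, join each such column to its rows outside $R$ with infinite capacity, and join those rows to a sink with capacity 1. Then $U(R,\lambda)$ is the set of columns on the largest source side of a minimum cut. As $\lambda$ varies, this set can change only at fractions with denominator at most $n$, and there are $O(dn^2)$ of these in $[0,d]$. So $\theta(R)$ can be computed exactly in polynomial time.

One evaluation of $h$ needs at most $m$ values of $\theta$, and the iteration (6) converges geometrically. Since $S/\sqrt d$ is $\sqrt n$-Lipschitz, $O(t+\log n)$ iterations give the required accuracy. □

*Proof of Corollary 1.* Take $q=\lceil100/\delta\rceil$, so that $(1+6/q)/(1-15/q)\le1+\delta$. If $n\le14k$, the identity map suffices. Otherwise, we apply Theorem 1 to known expanders with $K=7k$ and $\varepsilon=q^{-5}$.

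For $K\le n/2$, there exist $(K,\varepsilon)$-expanding matrices with $m=O(\varepsilon^{-2}K\log(en/K))$; see [BGIKS08] or [FR13, Chapter 13]. For each fixed $\alpha>0$, [GUV09] constructs explicit ones with $d=O\big((\varepsilon^{-1}\log n\log K)^{1+1/\alpha}\big)$ and $m\le d^2K^{1+\alpha}$. □

## 3 Sparse Signals Can Be Recovered From Noisy Monotone Measurements

Since $f$ is nonlinear, the usual linear programming decoder does not apply. Instead, we adapt the median-based iteration that [BIR08] used for linear measurements in L1.

For $p\in\mathbb R^m$, let $\mathrm{med}(p)\in\mathbb R^n$ be the vector whose $i$th entry is a median of the numbers $\sqrt d\,p_r$, $r\in N(i)$. Let $H_k$ keep $k$ entries of largest absolute value and set the others to zero.

**Theorem 2.** *Let $f$ be the map (7), let $x$ be $k$-sparse, and let $y=f(x)+e$, where $e\in\mathbb R^m$ is arbitrary. Define*

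$$x^0=0,\qquad x^{t+1}=H_k\big(x^t+\mathrm{med}(y-f(x^t))\big).$$

*Then $\|x^t-x\|\le4^{-t}\|x\|+6\|e\|$ for all $t$.*

*Proof.* Put $v=x-x^t$ and $\hat v=\mathrm{med}(y-f(x^t))$. Apply Lemma 4 to $x$ and $x^t$, with $T$ the support of $x^{t+1}$. For $i\in U$, let $G_i$ be the set of rows of $O_i$ with $a_r=1$. For $r\in G_i$, we have

$$\sqrt d\,\big(y_r-f_r(x^t)\big)-v_i=\sqrt d\,(\eta_r+e_r).$$

By the definition of a median, the left side has absolute value at least $|\hat v_i-v_i|$ for at least $d/2$ rows of $N(i)$. At most $9d/q\le d/4$ of them lie outside $G_i$. Hence

$$(\hat v_i-v_i)^2\le4\sum_{r\in G_i}(\eta_r+e_r)^2 .$$

The sets $G_i$ are disjoint, so $\|(\hat v-v)_U\|\le2\|\eta+e\|$, where the subscript denotes restriction to $U$.

Let $p=(x^t+\hat v)_U$. Both $x$ and $x^{t+1}$ are supported on $U$, and $x^{t+1}$ is a closest $k$-sparse vector to $p$. Therefore

$$\|x^{t+1}-x\|\le2\|p-x\|=2\|(\hat v-v)_U\|\le\frac{24}{q}\|v\|+4\|e\|\le\frac14\|x^t-x\|+4\|e\|.$$

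The theorem follows by induction on $t$. □

An error made in evaluating $f(x^t)$ enters this proof in the same way as $e$. So the approximate evaluation in Theorem 1 is enough to run each step with polynomially many operations.

## 4 Convex, Concave and Differentiable Monotone Maps Still Need Many Measurements

The map (7) has a corner at the origin, and it is neither convex nor concave. We now show that these features cannot be avoided. Call a map convex if each of its coordinates is a convex function on $\mathbb R^n$, and define concave maps in the same way. For example, a network of any depth that is built from nonnegative weights, rectified linear units and maxima computes a monotone convex map.

**Theorem 3.** *Let $f:\mathbb R^n\to\mathbb R^m$ be a monotone map that satisfies $(k,D)$-RIP. If $f$ is convex, concave, or differentiable at $0$, then*

$$m\ge\min\Big\{\frac{k^2}{4D^4},\ \frac n{2D^2}\Big\}.$$

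We use the following form of Chandar's bound. Its proof uses his two test vectors, one taken from a row and one that adds up $k$ columns. What matters here is that a lower bound on $\|Mx\|$ is needed only for single columns.

**Lemma 5.** *Let $M$ be a nonnegative $m\times n$ matrix whose columns have norm at least 1. Suppose that $\|Mx\|\le D\|x\|$ for all $k$-sparse $x\ge0$. Then $m$ satisfies the bound of Theorem 3.*

*Proof.* Let $x$ consist of the $k$ largest entries of some row. Then $\|x\|^2\le\|Mx\|\le D\|x\|$. So these entries have norm at most $D$, and every other entry of the row is at most $D/\sqrt k$.

Let $\sigma$ be the sum of all entries of $M$, and now let $x$ be the indicator of the $k$ columns with the largest sums. The entries of $Mx$ add up to at least $k\sigma/n$, and to at most $\sqrt m\,\|Mx\|\le D\sqrt{mk}$. Thus $\sigma\le nD\sqrt{m/k}$. Combining the two estimates,

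$$n\le\sum_{r,i}M_{ri}^2\le mD^2+\frac D{\sqrt k}\,\sigma\le mD^2+\frac{nD^2\sqrt m}{k}.$$

One of the last two terms is at least $n/2$, which gives the bound. □

*Proof of Theorem 3.* After translating and scaling the output, we may assume that $f(0)=0$ and that $\|x\|\le\|f(x)\|\le D\|x\|$ for all $k$-sparse $x$.

If $f$ is differentiable at $0$, its derivative $M$ is nonnegative and satisfies the same inequalities. So Lemma 5 applies.

If $f$ is convex, let row $r$ of $M$ be a subgradient of $f_r$ at $0$. Then $Mx\le f(x)$ for all $x$. Using this at both $x$ and $-x$, together with monotonicity, we get

$$0\le-f(-x)\le Mx\le f(x)\qquad\text{for all }x\ge0 .$$

Taking $x$ to be a standard basis vector shows that the columns of $M$ are nonnegative and have norm at least 1. For $k$-sparse $x\ge0$, we also get $\|Mx\|\le\|f(x)\|\le D\|x\|$. So Lemma 5 applies again.

If $f$ is concave, apply the convex case to the monotone map $x\mapsto-f(-x)$. □

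## 5 Conclusion

Chandar's quadratic bound extends to monotone maps on $\mathbb R^n$ that are convex, concave, or differentiable at the origin, but not to all monotone maps. For each fixed $D>1$, the least number of measurements of a monotone map satisfying $(k,D)$-RIP is $\Theta(k\log(en/k))$.

The upper bound is Corollary 1. The lower bound is the standard volume argument, which applies to every map. For $k<n$, there are at least $(n/4k)^{k/2}$ sets of $k$ coordinates whose pairwise intersections have size less than $k/2$ [FR13, Lemma 10.12]. Their indicator vectors have norm $\sqrt k$ and pairwise distances greater than $\sqrt k$. Comparing the volumes of balls around their images gives $(2D+1)^m\ge(n/4k)^{k/2}$. Also $m\ge k$, because the map gives a bi-Lipschitz embedding of $\mathbb R^k$ into $\mathbb R^m$.

We have not determined the dependence on the distortion. For $D=1+\delta$, our bound carries a factor $\delta^{-10}$, where Gaussian matrices need only $\delta^{-2}$. We do not know whether monotone maps can achieve the smaller factor.
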